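\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.8in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\rw}{\mathrm{rw}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf The Optimal Constant in the Spectral Proximity Condition:\\
Exact Limits of Semidefinite Relaxation for Graph Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ratio cuts and normalized cuts are hard to minimize, but their semidefinite relaxations are exact on well-clustered graphs. Ling and Strohmer proved exactness when the algebraic connectivity of every cluster exceeds $4$ times the largest inter-cluster degree. Boedihardjo, Deng and Strohmer then showed that a factor of $2$ already makes the partition the optimal ratio cut. We determine the factor that the relaxations need. It is an explicit algebraic number $3.1752\ldots$ for every number $k\ge3$ of clusters, it is $3.1081\ldots$ for $k=2$, and it is $3$ when the clusters have equal size. The guarantees come from new dual certificates, and matching counterexamples exist among simple regular graphs. We also find the exact recovery thresholds of the two relaxations in the symmetric stochastic block model with two communities. The normalized cut relaxation attains the information-theoretic limit, and the ratio cut relaxation does not.
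\end{abstract}

\section{Introduction}

A common way to cluster data is to build a similarity graph and cut it into pieces that are well connected inside and weakly connected to each other. The two standard objectives are the ratio cut~\cite{HK} and the normalized cut~\cite{SM}. Spectral clustering relaxes them to an eigenvalue problem and then rounds the eigenvectors~\cite{vL}. Adding entrywise nonnegativity to the relaxation gives a semidefinite program (SDP)~\cite{XJ,PW} whose solution is often a partition already. When that happens, the program has found the optimal cut and proved it optimal.

Ling and Strohmer~\cite{LS} gave a deterministic explanation of this behavior. Let $\lambda$ be the smallest algebraic connectivity of a cluster, and let $h_{\max}$ be the largest total weight joining a vertex to the other clusters. Under their \emph{spectral proximity condition} $\lambda>4h_{\max}$, the partition is the unique solution of the ratio cut SDP, whatever the number and sizes of the clusters. A parallel statement holds for normalized cuts.

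The closest later work is by Boedihardjo, Deng and Strohmer~\cite{BDS}. They proved that $\lambda>2h_{\max}$ makes the partition the unique minimum ratio cut, and that $2$ is the best constant for this conclusion. Their argument compares partitions with partitions, so it does not apply to the relaxation. For two-step spectral clustering they obtained a guarantee when $\lambda/h_{\max}$ is at least of order $\log N$, where $N$ is the number of vertices. To our knowledge, the constant for the SDP was known only to lie between $2$ and $4$.

\vskip0.25cm
This leaves a basic question. Is the gap between $2$ and $4$ a loss in the analysis, or does the relaxation really miss cuts that are known to be optimal?

We show that both things happen, and we locate the boundary. The optimal constant is $C_*=3.1752\ldots$ for every $k\geq 3$. It drops to $C_2=3.1081\ldots$ for two clusters and to $3$ for clusters of equal size. The same three numbers govern ratio cuts and normalized cuts. We also settle how far the guarantee of~\cite{LS} for the stochastic block model can be improved, by computing the exact threshold of each relaxation.

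We use the duality framework developed for the $k$-means SDP in~\cite{ABC,IMPV,LLLSW} and carried over to graph cuts in~\cite{LS}. The certificate of~\cite{LLLSW,LS} is chosen so that its quadratic form vanishes on vectors with mean zero in each cluster. We add a correction that spends a small part of the spectral gap to raise the smallest entries of the certificate. The main difficulty is that all pairs of clusters draw on the same gap, and no loss is allowed as $k$ grows. We handle this by attaching one complex number to each cluster. These numbers split the semidefinite constraint into one square for each pair of clusters.

\subsection{Organization of our paper}
Section~\ref{s:cuts} recalls the relaxations and the known guarantees. Section~\ref{s:main} states the main theorems. Section~\ref{s:examples} describes the extremal graphs and treats the stochastic block model. Section~\ref{s:proofs} contains the proofs.

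\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|Z\|_\infty$ for the largest absolute row sum, and $\lambda_l(Z)$ for the $l$-th smallest eigenvalue. The relations $Z\succeq0$ and $Z\ge0$ mean positive semidefinite and entrywise nonnegative, and $\langle Y,Z\rangle=\Tr(Y^\top Z)$. The all-ones vector is $1_N$, and $1_S$ is the indicator of a set $S$. A function of two variables is \emph{bi-affine} if it is affine in each. Such a function is nonnegative on a rectangle as soon as it is nonnegative at the four corners.

\section{Graph cuts and their SDP relaxation}\label{s:cuts}

Let $W=(w_{ij})$ be a symmetric nonnegative $N\times N$ matrix with degrees $d_i=\sum_jw_{ij}$. Put $D=\diag(d_i)$ and $L=D-W$. Fix a partition $\Gamma_1,\dots,\Gamma_k$ of the vertices, with $2\le k<N$. As in~\cite{LS}, write $W=W_{\iso}+W_\delta$, where $W_{\iso}$ keeps the weights inside the clusters. The degree matrices and Laplacians of the two parts are $D_{\iso},L_{\iso}$ and $D_\delta,L_\delta$. For normalized cuts we assume that $D_{\iso}$ is invertible and set $P_\delta=D^{-1}W_\delta$ and $L_{\rw,\iso}=D_{\iso}^{-1}L_{\iso}$.

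To treat both objectives together, give each vertex a mass $m_i>0$. Put $M=\diag(m_i)$ and $n_a=\sum_{i\in\Gamma_a}m_i$. Then
\[
\sum_{a=1}^k\frac{\cut(\Gamma_a,\Gamma_a^c)}{n_a}=\langle M^{-\frac12}LM^{-\frac12},X\rangle,
\qquad X:=\sum_{a=1}^k\frac1{n_a}M^{\frac12}1_{\Gamma_a}1_{\Gamma_a}^\top M^{\frac12}.
\]
This is RatioCut for $M=I_N$ and NCut for $M=D$. We call $X$ the \emph{partition matrix}. With $\varphi=M^{\frac12}1_N$, the relaxation is
\begin{equation}\label{sdp}
\min_Z\ \langle M^{-\frac12}LM^{-\frac12},Z\rangle\quad\text{s.t.}\quad Z\succeq0,\quad Z\ge0,\quad\Tr Z=k,\quad Z\varphi=\varphi .
\end{equation}
It is called RatioCut-SDP for $M=I_N$ and NCut-SDP for $M=D$. The respective spectral proximity conditions with constant $C$ are
\begin{align}
\|D_\delta\|&<\frac{\lambda_{k+1}(L_{\iso})}{C},\label{condR}\\
\frac{\|P_\delta\|_\infty}{1-\|P_\delta\|_\infty}&<\frac{\lambda_{k+1}(L_{\rw,\iso})}{C}.\label{condN}
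\end{align}
By~\cite[Theorems 3.1 and 3.2]{LS}, each condition with $C=4$ makes $X$ the unique minimizer of the corresponding SDP. By~\cite[Theorem 2.2]{BDS}, condition~\eqref{condR} with $C=2$ makes the partition the unique minimizer of RatioCut among all partitions into $k$ parts.

\section{Main results}\label{s:main}

Let $\sigma=0.60217\ldots$ and $\omega=0.85512\ldots$ be the unique positive solutions of
\begin{equation}\label{roots}
9\sigma^3+10\sigma^2+4\sigma=8,\qquad 9\omega^4+18\omega^3+3\omega^2-12\omega=8 .
\end{equation}
We consider three settings, each with its own constant.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Setting & Constant $C$ & $1/C$\\ \hline
(A) $k\ge3$, arbitrary clusters & $C_*:=2+\frac32\sigma+\frac34\sigma^2=3.17521\ldots$ & $0.3149\ldots$\\
(B) $k=2$, arbitrary clusters & $C_2:=(1+\omega)^2-\frac13=3.10815\ldots$ & $0.3217\ldots$\\
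(C) $k\ge2$ and $n_1=\dots=n_k$ & $3$ & $0.3333\ldots$\\ \hline
\end{tabular}
\end{center}
Setting (C) means equal cardinalities for RatioCut and equal volumes for NCut.

\begin{theorem}[\bf Sharp condition for RatioCut-SDP]\label{thm:R}
In each setting, if~\eqref{condR} holds with the constant in the table, then $X$ is the unique minimizer of RatioCut-SDP.
\end{theorem}

\begin{theorem}[\bf Sharp condition for NCut-SDP]\label{thm:N}
In each setting, if~\eqref{condN} holds with the constant in the table, then $X$ is the unique minimizer of NCut-SDP.
\end{theorem}

In particular, $C_*$ can replace $4$ in both theorems of~\cite{LS} with no further assumption. The next theorem shows that none of the constants can be lowered, for any $k$.

\begin{theorem}[\bf Matching lower bounds]\label{thm:sharp}
Fix a setting with constant $C$, a value of $k$ allowed in it, and $C'\in[2,C)$. There is a connected, simple, unweighted, regular graph with a partition in that setting such that:
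\begin{enumerate}
\item both~\eqref{condR} and~\eqref{condN} hold with constant $C'$;
\item the partition is the unique minimizer of RatioCut and of NCut;
\item no minimizer of RatioCut-SDP or of NCut-SDP is a partition matrix.
\end{enumerate}
\end{theorem}

The difference between (A) and (B) has a simple cause. The constraint $\Tr Z=k$ has a single multiplier $t$, which all clusters share. With two clusters, $t$ can be tuned to the pair. A third cluster, even one with two vertices, can force $t$ to be too large for the first two. Further clusters do no further harm.

\section{Extremal examples and the stochastic block model}\label{s:examples}

\subsection{A path with four vertices}

Consider the path $1-2-3-4$ with weights $7,6,7$ and clusters $\{1,2\}$, $\{3,4\}$. Here $\lambda_3(L_{\iso})=14>2\|D_\delta\|=12$, so this partition is the optimal ratio cut, with value $6$. However,
\[
Z=\frac1{100}\begin{bmatrix}55&44&1&0\\44&45&10&1\\1&10&45&44\\0&1&44&55\end{bmatrix}
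\]
is feasible and $\langle L,Z\rangle=5.88$. With other weights, this path is extremal for setting (C).

\begin{proposition}\label{prop:path}
Let each of $k\ge2$ clusters be a single edge of weight $\lambda/2$, and add one edge of weight $1$ between the first two clusters. If $0<\lambda<3$, then $X$ does not minimize RatioCut-SDP.
\end{proposition}

\subsection{Unbalanced cliques joined by a matching}

For $p\in(0,1)$, $\lambda>0$ and a large integer $\ell$, define a graph $\mathcal G_\ell(p,\lambda)$ as follows. The cluster sizes are
\[
|\Gamma_1|=\ell,\qquad|\Gamma_2|=\ell^2,\qquad|\Gamma_3|=\dots=|\Gamma_k|=2 .
\]
Each $\Gamma_a$ is a clique with weights $\lambda/|\Gamma_a|$. The remaining edges have weight $1$ and form a matching. It joins $\lfloor p\ell\rfloor$ vertices of $\Gamma_1$, and all vertices of $\Gamma_3,\dots,\Gamma_k$, to distinct vertices of $\Gamma_2$. Thus $\lambda_{k+1}(L_{\iso})=\lambda$ and $\|D_\delta\|=1$.

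\begin{proposition}\label{prop:cliques}
Suppose that $k\ge3$, $p=\sigma$ and $\lambda<C_*$, or that $k=2$, $p=\omega$ and $\lambda<C_2$. Then for all large $\ell$, the matrix $X$ does not minimize RatioCut-SDP on $\mathcal G_\ell(p,\lambda)$.
\end{proposition}

For $k=3$ and $C_2<\lambda<C_*$, it follows that the SDP separates every two of the clusters when given only those two, yet fails on the three together. The examples use clusters of very different sizes, which suggests an intermediate question.

\begin{open}
What is the optimal constant when the ratio of any two cluster sizes is at most a given number $r>1$?
\end{open}

\subsection{Stochastic block model}

Take two communities of size $n=N/2$. Distinct vertices are joined independently, with probability $\alpha\log N/N$ inside a community and $\beta\log N/N$ across, where $\alpha>\beta>0$ are fixed. Exact recovery is impossible if $\sqrt\alpha-\sqrt\beta<\sqrt2$~\cite{ABH,MNS}. Above this limit it is achieved by an SDP designed for bisection~\cite{HWX,Ban}, and by the signs of the Fiedler vector of either Laplacian~\cite{DLS}. For RatioCut-SDP, the sufficient condition in~\cite{LS} is $\alpha>26\big(\frac13+\frac\beta2+\sqrt{\frac19+\beta}\big)$.

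Let $\Lambda_\mu(x)=\mu-x+x\log(x/\mu)$. Let $x_+$ be the solution of $\Lambda_{\beta/2}(x)=1$ with $x>\beta/2$. Let $x_-$ be the solution of $\Lambda_{(\alpha+\beta)/2}(x)=1$ with $0<x<(\alpha+\beta)/2$, and put $x_-=0$ if there is none.

\begin{theorem}[\bf Exact thresholds]\label{thm:sbm}
The following hold with probability tending to $1$.
\begin{enumerate}
\item If $x_->2x_+$, then $X$ is the unique minimizer of RatioCut-SDP. If $x_-<2x_+$, then $X$ is not a minimizer.
\item If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then $X$ is the unique minimizer of NCut-SDP.
\end{enumerate}
\end{theorem}

The shared multiplier is again responsible. RatioCut-SDP needs the smallest degree to exceed twice the largest inter-cluster degree, even though these occur at different vertices. After normalization, the comparison is made at each vertex separately.

For $\beta=1$ the thresholds are $\alpha\approx5.83$ for NCut-SDP and $\alpha\approx12.95$ for RatioCut-SDP, while the bound of~\cite{LS} is about $49.07$. The gap is strict for every $\beta$. Indeed, if $\sqrt\alpha-\sqrt\beta=\sqrt2$ and $y=\sqrt{\alpha\beta}/2$, then $\Lambda_{\alpha/2}(y)+\Lambda_{\beta/2}(y)=1$ and $\Lambda_{(\alpha+\beta)/2}(2y)<1$, so $x_-<2y<2x_+$.

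\section{Proofs}\label{s:proofs}

\subsection{Proofs of Theorems~\ref{thm:R} and~\ref{thm:N}}

\subsubsection{Notation and preliminaries}

For $i\in\Gamma_a$ and $b\ne a$ define
\[
h_{ib}=\frac1{m_i}\sum_{j\in\Gamma_b}w_{ij},\qquad h_i=\sum_{b\ne a}h_{ib},\qquad
e_{ab}=\sum_{i\in\Gamma_a}m_ih_{ib}=e_{ba},\qquad\theta_a=\frac1{n_a}\sum_{b\ne a}e_{ab}.
\]
Thus $\theta_a$ is the weighted mean of $h_i$ over $\Gamma_a$. Put $\|x\|_m^2=x^\top Mx$. Call $x\in\RR^N$ \emph{centered} if $\sum_{i\in\Gamma_a}m_ix_i=0$ for every $a$. Let $h_{\max}=\max_ih_i$ and $\lambda=\lambda_{k+1}(M^{-1}L_{\iso})$, so that
\begin{equation}\label{gap}
x^\top L_{\iso}x\ge\lambda\|x\|_m^2\qquad\text{for centered }x .
\end{equation}
For $M=I_N$, condition~\eqref{condR} reads $\lambda>Ch_{\max}$. For $M=D$ we have $h_{\max}=\|P_\delta\|_\infty$ and $D_{\iso}\succeq(1-h_{\max})D$. The min-max principle then gives $\lambda\ge(1-h_{\max})\lambda_{k+1}(L_{\rw,\iso})$, so~\eqref{condN} also implies $\lambda>Ch_{\max}$. We may rescale $W$ while keeping $M$ fixed. Both theorems therefore follow from the next statement.

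\begin{proposition}\label{prop:main}
For arbitrary masses and in each setting, if $h_{\max}\le1$ and $\lambda>C$, then $X$ is the unique minimizer of~\eqref{sdp}.
\end{proposition}

Put $T=C_*-2=\frac32\sigma(1+\frac\sigma2)=1.17521\ldots$. The constants enter through two identities in $s$:
\begin{align}
G(s)&:=T(T-s)-(1-s)(1+\tfrac s2)^2=\tfrac14(s-\sigma)^2(s+3+2\sigma),\label{G}\\
G_2(s)&:=(C_2-1-s)(C_2-1-2s)-(1-s)(1+s)^2=(s-\omega)^2(s+3+2\omega).\label{G2}
\end{align}
The coefficients of $s^3,s^2,s$ agree by the definitions of $T$ and $C_2$. The constant terms differ by $\frac1{16}(2+\sigma)(9\sigma^3+10\sigma^2+4\sigma-8)$ and $\frac19(9\omega^4+18\omega^3+3\omega^2-12\omega-8)$, which vanish by~\eqref{roots}.

For $p,q\in[0,1]$ we always write
\[
s=p+q,\qquad\Pi=(1-p)(1-q)=1-s+pq .
\]
If $s<1$, then for all real $A$ and $y$,
\begin{equation}\label{unbal}
(A-p)(A-q)-\Pi\Big(1+\frac{(1-s)y}{\Pi}\Big)^2\ \ge\ A(A-s)-(1-s)(1+y)^2,
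\end{equation}
because the difference of the two sides is $(1-s)y^2pq/\Pi$.

\subsubsection{Optimality condition and dual certificate}

The following lemma is the usual duality calculation~\cite{ABC,IMPV,LLLSW,LS}. We include it because we need both directions.

\begin{lemma}\label{lem:dual}
The matrix $X$ minimizes~\eqref{sdp} if and only if there are $t\in\RR$ and a symmetric $B\ge0$ with zero diagonal blocks such that
\begin{align}
\sum_{j\in\Gamma_b}B_{ij}m_j&=\frac{n_b}{2n_a}(t+\theta_a-2h_i)+\frac{t-\theta_b}2-h_{ib}&&(i\in\Gamma_a,\ b\ne a),\label{C1}\\
x^\top Lx&\ge t\|x\|_m^2+x^\top MBMx&&(x\text{ centered}).\label{C2}
\end{align}
If~\eqref{C2} is strict for all centered $x\ne0$, then $X$ is the only minimizer.
\end{lemma}

\begin{proof}
The matrix $\gamma I_N+(1-\gamma)\varphi\varphi^\top/\|\varphi\|^2$ with $\gamma=\frac{k-1}{N-1}$ is feasible, positive definite and entrywise positive. Hence strong duality holds and the dual optimum is attained~\cite{BN}. Substitute $Z=M^{\frac12}YM^{\frac12}$, so that $X$ corresponds to $Y_0=\sum_a1_{\Gamma_a}1_{\Gamma_a}^\top/n_a$. Then $X$ is optimal if and only if there are $t\in\RR$, $c\in\RR^N$ and a symmetric $B\ge0$ with
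\[
Q:=L-tM+M(c1_N^\top+1_Nc^\top-B)M\succeq0,\qquad\langle MBM,Y_0\rangle=0,\qquad QY_0=0 .
\]
The second condition says that the diagonal blocks of $B$ vanish. The third says that $Q1_{\Gamma_b}=0$ for all $b$. The equations $(Q1_{\Gamma_a})_i=0$ for $i\in\Gamma_a$ read $n_ac_i+\sum_{j\in\Gamma_a}m_jc_j=t-h_i$. Their unique solution is
\[
c_i=\frac{t+\theta_a-2h_i}{2n_a}.
\]
With this $c$, the remaining equations are~\eqref{C1}. Since $Q$ annihilates the cluster indicators, it suffices to test $Q\succeq0$ on centered vectors, which gives~\eqref{C2}.

If~\eqref{C2} is strict, the indicators span $\ker Q$. By complementary slackness, the range of any minimizer $Z$ lies in the $k$-dimensional range of $X$. The eigenvalues of $Z$ are at most $1$, because $Z\ge0$ fixes the positive vector $\varphi$. Now $\Tr Z=k$ forces $Z=X$.
\end{proof}

One solution of~\eqref{C1} is the certificate of~\cite{LLLSW,LS}. For $i\in\Gamma_a$ and $j\in\Gamma_b$ with $a\neq b$ it is
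\begin{equation}\label{B0}
B^0_{ij}=\frac1{n_a}\Big(\frac{t+\theta_a}2-h_i-h_{ja}\Big)+\frac1{n_b}\Big(\frac{t+\theta_b}2-h_j-h_{ib}\Big)+\frac{e_{ab}}{n_an_b}.
\end{equation}
Each block is a function of $i$ plus a function of $j$, so $x^\top MB^0Mx=0$ for centered $x$. We take $B=B^0+R$, where $R$ is symmetric, has zero diagonal blocks, and satisfies $\sum_{j\in\Gamma_b}R_{ij}m_j=0$ for all $i$ and $b$. By~\eqref{gap} and Lemma~\ref{lem:dual}, Proposition~\ref{prop:main} follows once we find such an $R$ and numbers $t,\tau$ with $t+\tau\le C$ and
\begin{equation}\label{goal}
B^0+R\ge0,\qquad x^\top MRMx\le x^\top L_\delta x+\tau\|x\|_m^2\quad\text{for centered }x .
\end{equation}
For the rest of this proof we assume $0\le h_{ib}\le h_i\le1$, and we will always have $t\ge2$. If $e_{ab}=0$, the block $(a,b)$ of $B^0$ is then nonnegative, and we set that block of $R$ to zero. Sums over pairs of clusters omit such pairs.

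For centered $x$, define
\[
x_{ab}=\frac1{e_{ab}}\sum_{i\in\Gamma_a}m_ih_{ib}x_i,\qquad
u_a=\frac1{\theta_an_a}\sum_{i\in\Gamma_a}m_ih_ix_i,\qquad v_{ab}=x_{ab}-u_a .
\]
Then $\sum_be_{ab}v_{ab}=0$. Clusters with $\theta_a=0$ do not occur in the sums. If $\theta_a=1$, then $u_a=0$, and we read $u_a^2/(1-\theta_a)$ as $0$.

\begin{lemma}\label{lem:avg}
For centered $x$ and $\tau\ge0$, with sums over ordered pairs,
\begin{align}
\|x\|_m^2&\ge\sum_{a\ne b}e_{ab}\Big(x_{ab}^2+\frac{\theta_a}{1-\theta_a}u_a^2\Big),\label{norm}\\
x^\top L_\delta x+\tau\|x\|_m^2&\ge\sum_{a\ne b}e_{ab}\Big((1+\tau)v_{ab}^2+\frac{1+\tau-\theta_a}{1-\theta_a}u_a^2-x_{ab}x_{ba}\Big).\label{energy}
\end{align}
\end{lemma}

\begin{proof}
On $\Gamma_a$, split $m_i=\sum_bm_ih_{ib}+m_i(1-h_i)$ and apply Cauchy--Schwarz to each part. The last part has total mass $(1-\theta_a)n_a$, and $\sum_{i\in\Gamma_a}m_i(1-h_i)x_i=-\theta_an_au_a$. This gives~\eqref{norm}. Cauchy--Schwarz over the edges between two clusters gives $x^\top L_\delta x\ge\sum_{a<b}e_{ab}(x_{ab}-x_{ba})^2$. Add $\tau$ times~\eqref{norm} and use $\sum_be_{ab}x_{ab}^2=\sum_be_{ab}(v_{ab}^2+u_a^2)$ to obtain~\eqref{energy}.
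\end{proof}

\subsubsection{Setting (A): arbitrary clusters}

We attach to $\Gamma_a$ a complex number $F(\theta_a)$. Let $\Theta=\arccos(1/T)$ and $F(p)=\rho(p)\exp(\mathrm i\chi(p))$, where
\[
\big(\rho(p),\chi(p)\big)=
\begin{cases}
\Big(\sqrt{\dfrac{T-p}{1-p}},\ \Theta\big(\dfrac12-\dfrac p\sigma\big)\Big),&0\le p\le\sigma,\\[3mm]
\Big(\dfrac{1+p/2}{\sqrt T},\ -\dfrac\Theta2\Big),&\sigma\le p\le1 .
\end{cases}
\]
The two formulas agree at $p=\sigma$ because $G(\sigma)=0$. Put $\kappa(p,q)=\re\big(F(p)F(q)\big)-1$.

\begin{lemma}\label{lem:F}
For all $p,q\in[0,1]$:
\begin{enumerate}
\item[(a)] $|F(0)|^2=T$, $\kappa(0,0)=0$, and $(1-p)|F(p)|^2\le T-p$;
\item[(b)] $0\le\kappa(p,q)\le(1+s)/2$;
\item[(c)] $(1-p)\kappa(p,0)\le p$;
\item[(d)] $\Pi\,\kappa(p,q)\ge s(1-s)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The only numerical facts we use are
\[
\sigma>\frac35>\frac T2,\qquad\frac{T-1}{1-\sigma}<\frac12,\qquad\Theta^2\le\Theta\tan\Theta\le\tan^2\Theta=T^2-1<\frac25 .
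\]

(a) This follows from the definition and, for $p>\sigma$, from $G(p)\ge0$.

(b) The function $\rho$ is increasing, so $\rho^2\ge T$. Also $|\chi|\le\Theta/2$. Hence $1+\kappa\ge T\cos\Theta=1$. Next, $\rho(p)^2<\frac32$ for $p\le\sigma$, and $\rho(p)^2\le\frac54+p$ for $p\ge\sigma$. Thus $1+\kappa\le\frac12(\rho(p)^2+\rho(q)^2)\le\frac12(3+s)$.

(c) For $p\ge\sigma$ we have $\kappa(p,0)=p/2$. For $p\le\sigma$ we have $\rho(p)^2/T=1+\frac{(T-1)p}{T(1-p)}\le1+\frac p2$. By concavity of the cosine,
\[
1+\kappa(p,0)=\frac{\rho(p)}{\sqrt T}\cdot\frac{\cos(\Theta-\Theta p/\sigma)}{\cos\Theta}
\le\Big(1+\frac p4\Big)\Big(1+\frac{\Theta\tan\Theta}{\sigma}p\Big)\le\Big(1+\frac p4\Big)\Big(1+\frac{2p}3\Big).
\]
The last product is at most $\exp(p)\le1/(1-p)$.

(d) For $s\ge1$ this follows from (b). Let $s<1$ and put $K(p,q)=1+\frac{s(1-s)}{2\Pi}$. We must show that $1+\kappa\ge K$.

Suppose first that $p,q\le\sigma$, and put $r=|1-s/\sigma|\in[0,1]$. Then
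\[
\Pi(1+\kappa)^2=(T-p)(T-q)\cos^2(r\Theta).
\]
By~\eqref{unbal} with $A=T$ and $y=s/2$, and then by~\eqref{G},
\[
(T-p)(T-q)-\Pi K^2\ge G(s)\ge r^2G(0)=r^2T^2\sin^2\Theta .
\]
It therefore suffices to prove
\begin{equation}\label{sine}
\sqrt{(T-p)(T-q)}\,\sin(r\Theta)\le rT\sin\Theta .
\end{equation}
Since $s\ge\sigma(1-r)\ge T(1-r)/2$, the square root is at most $T-\frac s2\le T\exp(-\frac{1-r}4)$. For $0<r\le1$,
\[
\frac{\mathrm d}{\mathrm dr}\log\frac{\sin(r\Theta)}r=\frac{r\Theta\cot(r\Theta)-1}r\ge\frac{\cos(r\Theta)-1}r\ge-\frac{\Theta^2}2\ge-\frac14 .
\]
Integrating from $r$ to $1$ gives $\sin(r\Theta)\le r\exp(\frac{1-r}4)\sin\Theta$. This proves~\eqref{sine}, which is trivial for $r=0$.

Otherwise, by symmetry, $p>\sigma$, and then $q<1-\sigma<\sigma$. The ratio $(1+\kappa(p,q))/(1+p/2)$ is constant in $p$ on $[\sigma,1]$. On the other hand,
\[
\frac{K(p,q)}{1+p/2}=\frac1{1-q}\Big(1-\frac{q(1+q)}{(1-p)(2+p)}\Big)
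\]
is nonincreasing in $p$. The claim thus follows from the case $p=\sigma$.
\end{proof}

Take $t=3$ and $\tau=T-1$, so that $t+\tau=C_*$. For a pair $a\ne b$, write
\[
p=\theta_a,\qquad q=\theta_b,\qquad\nu=\frac{e_{ab}}{pn_a}\in(0,1],\qquad\nu'=\frac{e_{ab}}{qn_b}\in(0,1].
\]
For $i\in\Gamma_a$ and $j\in\Gamma_b$ put
\[
U_i=\nu(h_i-p),\qquad V_i=h_{ib}-\nu h_i,\qquad U'_j=\nu'(h_j-q),\qquad V'_j=h_{ja}-\nu'h_j,
\]
and define
\begin{equation}\label{R}
e_{ab}R_{ij}=\kappa(p,q)U_iU'_j+\kappa(p,0)U_iV'_j+\kappa(q,0)V_iU'_j .
\end{equation}
The matrix $R$ is symmetric. Each of $U,V,U',V'$ has weighted mean zero on its cluster, so $R$ has the required row sums.

\paragraph{Step 1: The quadratic inequality in~\eqref{goal}.}
For centered $x$ we have $\sum_im_iU_ix_i=e_{ab}u_a$ and $\sum_im_iV_ix_i=e_{ab}v_{ab}$. Put $\zeta_{ab}=F(0)v_{ab}+F(\theta_a)u_a$. Since $\kappa(0,0)=0$, formula~\eqref{R} gives
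\[
x^\top MRMx=\sum_{a\ne b}e_{ab}\big(\re(\zeta_{ab}\zeta_{ba})-x_{ab}x_{ba}\big).
\]
The cross terms in $\sum_be_{ab}|\zeta_{ab}|^2$ cancel, because $\sum_be_{ab}v_{ab}=0$. Hence~\eqref{energy} and Lemma~\ref{lem:F}(a) give
\[
x^\top L_\delta x+\tau\|x\|_m^2\ge\sum_{a\ne b}e_{ab}\big(|\zeta_{ab}|^2-x_{ab}x_{ba}\big).
\]
This last sum exceeds $x^\top MRMx$ by $\sum_{a<b}e_{ab}|\zeta_{ab}-\overline{\zeta_{ba}}|^2\ge0$.

\paragraph{Step 2: Nonnegativity.}
By~\eqref{B0},
\[
e_{ab}B_{ij}=\nu p\Big(\frac{3+p}2-h_i-h_{ja}\Big)+\nu'q\Big(\frac{3+q}2-h_j-h_{ib}\Big)+\nu\nu'pq+e_{ab}R_{ij}.
\]
Hold $p$, $q$ and the four values of $h$ fixed. The right side is then a bi-affine expression in $(\nu,\nu')\in[0,1]^2$, so we check the corners.

At $\nu=0$ it equals $\nu'$ times
\[
q\Big(\frac{3+q}2-h_j-h_{ib}\Big)+\kappa(q,0)h_{ib}(h_j-q).
\]
This is bi-affine in $(h_{ib},h_j)\in[0,1]^2$ and is nonnegative when $h_{ib}=0$. At $(1,0)$ it equals $q\big(\frac{1+q}2-\kappa(q,0)\big)$, which is nonnegative by (b). At $(1,1)$ it equals $(1-q)\kappa(q,0)-\frac{q(1-q)}2$, which is nonnegative by (d). The case $\nu'=0$ is symmetric.

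At $\nu=\nu'=1$ the expression equals
\begin{align*}
&s\Big(\frac{3+s}2-h_i-h_j\Big)+\kappa(p,q)(h_i-p)(h_j-q)\\
&\qquad+(h_j-h_{ja})\big(p-\kappa(p,0)(h_i-p)\big)+(h_i-h_{ib})\big(q-\kappa(q,0)(h_j-q)\big).
\end{align*}
The second line is nonnegative by (b) and (c). The first line is bi-affine in $(h_i,h_j)$ and is nonnegative at $(0,0)$. At $(0,1)$ it equals $\frac{s(1+s)}2-\kappa(p,q)p(1-q)$, which is nonnegative by (b), and $(1,0)$ is symmetric. At $(1,1)$ it equals $\Pi\kappa(p,q)-\frac{s(1-s)}2$, which is nonnegative by (d). This proves~\eqref{goal} in setting (A).

\subsubsection{Setting (B): two clusters}

We may assume $e_{12}>0$, since otherwise $t=3$, $\tau=0$ and $R=0$ suffice. With $p=\theta_1$ and $q=\theta_2$, formula~\eqref{B0} becomes
\[
e_{12}B^0_{ij}=s\Big(\frac{t+s}2-h_i-h_j\Big).
\]
If $s\ge1$, again take $t=3$, $\tau=0$ and $R=0$. If $s<1$, take
\[
t=2+s,\qquad\tau=C_2-t>0,\qquad e_{12}R_{ij}=\gamma(h_i-p)(h_j-q),\qquad\gamma=\frac{s(1-s)}\Pi\le s .
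\]
At $(h_i,h_j)=(1,1)$ the entry $e_{12}B_{ij}$ is $0$. At $(0,1)$ it is $s^2-\gamma p(1-q)\ge0$, the corner $(1,0)$ is symmetric, and at $(0,0)$ it is positive. Hence $B\ge0$.

Here $v_{12}=v_{21}=0$. Put $A=1+\tau=C_2-1-s$. By~\eqref{energy}, the quadratic inequality in~\eqref{goal} follows from
\[
\frac{A-p}{1-p}u_1^2+\frac{A-q}{1-q}u_2^2\ge2(1+\gamma)u_1u_2 .
\]
This holds because $(A-p)(A-q)-\Pi(1+\gamma)^2\ge G_2(s)\ge0$, by~\eqref{unbal} with $y=s$ and by~\eqref{G2}.

\subsubsection{Setting (C): clusters of equal mass}

Let $n_a=n$ for all $a$, and take $t=\frac52$ and $\tau=\frac12$. For a pair $a\ne b$, write $p=\theta_a$, $q=\theta_b$ and $z=e_{ab}/n\le\min(p,q)$. Then
\[
nB^0_{ij}=\frac{5+s}2+z-h_i-h_j-h_{ib}-h_{ja}.
\]
With $\gamma=1/\max(1-z,2z)$, define
\[
nR_{ij}=\begin{cases}(h_i-p)(h_{ja}-z)+(h_{ib}-z)(h_j-q),&s\le1,\\
\gamma(h_{ib}-z)(h_{ja}-z)+2z(h_i-p)(h_j-q),&s>1 .\end{cases}
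\]
Each factor in parentheses has weighted mean zero on its cluster. In the two cases, the unordered pair $\{a,b\}$ contributes
\[
2e_{ab}(pu_ax_{ba}+qu_bx_{ab})\qquad\text{or}\qquad2e_{ab}(\gamma z\,x_{ab}x_{ba}+2pq\,u_au_b)
\]
to $x^\top MRMx$. Since $\gamma z\le\frac12$, both are at most $\frac12e_{ab}(x_{ab}^2+x_{ba}^2+4p^2u_a^2+4q^2u_b^2)$. Using $4p^2\le p/(1-p)$ and~\eqref{norm}, we obtain $x^\top MRMx\le\frac12\|x\|_m^2$.

As a function of $(h_i,h_j,h_{ib},h_{ja})\in[0,1]^4$, the entry $nB_{ij}$ is nonincreasing in each variable. For $s>1$ this uses $\gamma(1-z)\le1$ and $2z(1-q)\le2q(1-q)\le\frac12$, and likewise for $p$. It remains to evaluate it at $(1,1,1,1)$.

If $s\le1$, the value is $(1-s)(\frac12-z)$, which is nonnegative since $z\le s/2$. If $s>1$ and $z\le\frac13$, it is $\frac{s-1}2+2z\Pi\ge0$. If $s>1$ and $z>\frac13$, it is
\[
\frac{s-3}2+z+\frac{(1-z)^2}{2z}+2z\Pi .
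\]
This is bi-affine in $(p,q)\in[z,1]^2$. With $E=(2z-1)^2/(2z)$, its corner values are $E+\frac{1-z}2$, $E$, $E$ and $E(1-z+z^2)$, all nonnegative. This completes the proof of Proposition~\ref{prop:main}, and hence of Theorems~\ref{thm:R} and~\ref{thm:N}.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}: Lower bounds}

In this subsection $M=I_N$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:path}]
Let $\Gamma_1=\{1,2\}$ and $\Gamma_2=\{3,4\}$, with the extra edge joining $2$ and $3$. Suppose that $X$ is a minimizer, and take $t,B$ from Lemma~\ref{lem:dual}. Equation~\eqref{C1} gives $B_{13}=B_{24}=t-2-B_{23}$ and $B_{14}=2+B_{23}$. For $x=(-1,1,1,-1,0,\dots,0)^\top$, inequality~\eqref{C2} reads
\[
4\lambda\ge4t+(12-4t+8B_{23})\ge12 ,
\]
which contradicts $\lambda<3$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cliques}]
Suppose that $X$ is a minimizer for infinitely many $\ell$, and take $t=t_\ell$ and $B$ from Lemma~\ref{lem:dual}. Let $S\subset\Gamma_1$ be the set of matched vertices, let $S'\subset\Gamma_2$ be the set of their partners, and put $e=|S|$. As $\ell\to\infty$, we have $\theta_1=e/\ell\to p$ and $\theta_2\to0$.

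\emph{Step 1: Bounds on $t$.} Inequality~\eqref{C2} for a vector supported on $\Gamma_1$ gives $t\le\lambda+1$. For $j\in S'$, equation~\eqref{C1} gives
\begin{equation}\label{col}
0\le\sum_{i\in\Gamma_1}B_{ij}=\frac{t+\theta_2-2}{2\ell}+\frac{t-\theta_1}2-1 .
\end{equation}
In particular $t>0$. Pass to a subsequence along which $t_\ell$ converges, and write $t$ for the limit. Then~\eqref{col} gives $t\ge2+p$. If $k\ge3$, apply~\eqref{C1} with $b=3$ to a vertex of $\Gamma_2$ that is matched to $\Gamma_3$. Since $\theta_3=1$, this gives $t\ge3$.

\emph{Step 2: A test vector.} Put $f=1_S-\theta_11_{\Gamma_1}$ and $g=1_{S'}-\frac e{\ell^2}1_{\Gamma_2}$. Both are centered. By $B\ge0$ and~\eqref{col},
\[
f^\top B1_{S'}\ge-\theta_11_{\Gamma_1}^\top B1_{S'}=-e\Big(p\,\frac{t-p-2}2+o(1)\Big).
\]
By~\eqref{C1}, the vector $B1_{\Gamma_2}$ equals a constant minus $(\ell+1)1_S$ on $\Gamma_1$. Therefore
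\[
-\frac e{\ell^2}f^\top B1_{\Gamma_2}=\frac{e^2(\ell+1)(1-\theta_1)}{\ell^2}=e\big(p(1-p)+o(1)\big).
\]
Adding the two gives $f^\top Bg\ge e\big(\frac12p(4-t-p)+o(1)\big)$. Fix $y>0$ and let $x=f/(1-\theta_1)+yg$. Then $x^\top L_{\iso}x=\lambda\|x\|^2$ and
\[
\|x\|^2=e\Big(\frac1{1-p}+y^2+o(1)\Big),\qquad x^\top L_\delta x=e\big((1-y)^2+o(1)\big).
\]
Insert these in~\eqref{C2}, multiply by $(1-p)/e$, and pass to the limit. With $A=1+\lambda-t$, we obtain
\begin{equation}\label{H}
H(\lambda,t):=A-p+A(1-p)y^2-\big(2(1-p)+p(4-t-p)\big)y\ge0 .
\end{equation}
For fixed $p$ and $y$, the function $H$ is affine and strictly increasing in $\lambda$. Its slope in $t$ is $-(1-py+(1-p)y^2)$.

\emph{Step 3: The choice of $y$.} For $k\ge3$ and $p=\sigma$, take $y=(1+\frac\sigma2)/T$. Then $py=\frac23$, so the slope in $t$ is negative. Hence
\[
H(\lambda,t)<H(C_*,3)=G(\sigma)/T=0 .
\]
For $k=2$ and $p=\omega$, take $y=(1+\omega)/(C_2-1-\omega)\in(1.48,1.49)$. The slope is again negative, because $1-0.856\cdot1.49+0.144\cdot1.48^2>0$. Hence
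\[
H(\lambda,t)<H(C_2,2+\omega)=G_2(\omega)/(C_2-1-\omega)=0 .
\]
Both cases contradict~\eqref{H}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
The two propositions provide a loopless weighted graph in the given setting with $\lambda>C'h_{\max}$, and a feasible $Z$ with $\langle L,Z\rangle<\langle L,X\rangle$. Both strict inequalities survive a small change of weights. After such a change and a rescaling, all $w_{ij}$ with $i\ne j$ are positive integers.

Let $K$ be a large even integer. Replace each vertex $i$ by a group of $K$ vertices. Join groups $i$ and $j$ by a $w_{ij}$-regular bipartite graph. Inside group $i$, place the complement of a $d_i$-regular graph. The new graph is simple, connected and $(K-1)$-regular, and $\|D_\delta\|$ is unchanged.

On vectors that are constant on each group, the new $L$ and $L_{\iso}$ act as the old ones. On the orthogonal complement of these vectors, the edges inside the groups show that the new $L_{\iso}$ is at least $K-2\max_id_i$. So $\lambda_{k+1}(L_{\iso})$ is still $\lambda$ when $K$ is large. Moreover,
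\[
\frac{\|P_\delta\|_\infty}{1-\|P_\delta\|_\infty}=\frac{h_{\max}}{K-1-h_{\max}},\qquad\lambda_{k+1}(L_{\rw,\iso})\ge\frac\lambda{K-1}.
\]
This proves item 1 for large $K$. Item 2 follows from the theorem of~\cite{BDS} quoted in Section~\ref{s:cuts}, since $C'\ge2$ and NCut is a multiple of RatioCut on a regular graph.

The map $Z\mapsto Z\otimes1_K1_K^\top/K$ preserves feasibility and objective value, and it sends $X$ to the new partition matrix. The value of RatioCut-SDP is therefore strictly below the minimum ratio cut. On a regular graph the two SDPs have the same feasible set and proportional objectives. This proves item 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sbm}: Stochastic block model}

Let $g_i$ be the number of neighbors of $i$ in the other community, and put $\bar g=\E g_i$ and $\bar d=\E d_i$. We first collect some standard estimates.

\begin{lemma}\label{lem:sbm}
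The following hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] $\max_ig_i=(x_++o(1))\log N$, $\min_id_i=(x_-+o(1))\log N$, and $\max_id_i=O(\log N)$.
\item[(b)] If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then $\min_i(d_i-2g_i)\ge\epsilon\log N$ for a constant $\epsilon>0$.
\item[(c)] $\|W-\E W\|=O(\sqrt{\log N})$, and both $\|g-\bar g1_N\|$ and $\|d-\bar d1_N\|$ are $O(\sqrt{N\log N})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each count is a binomial variable, or a sum of two independent ones, with mean $(\mu+o(1))\log N$ for the relevant $\mu$. By Chernoff's bound and Stirling's formula, its upper tail at $x\log N$ for $x>\mu$, and its lower tail for $0<x<\mu$, equal $N^{-\Lambda_\mu(x)+o(1)}$. A union bound gives the upper bounds on the maxima and the lower bound on the minimum.

For the reverse bounds, fix $x$ with $\Lambda_\mu(x)<1$ and $0<\eta<1-\Lambda_\mu(x)$. Choose a set of $\lceil N^{1-\eta}\rceil$ vertices in one community. With probability tending to $1$, each of them has at most $2/\eta$ neighbors in the set. Their counts of neighbors outside the set are independent and have the same tail exponents, so one of them reaches the tail at $x\log N$.

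(b) With $z=\frac12\log(\alpha/\beta)$ we have $\E\exp(-z(d_i-2g_i))\le N^{-(\sqrt\alpha-\sqrt\beta)^2/2+o(1)}$. Apply Markov's inequality and a union bound.

(c) By~\cite[Theorem 5.2]{LR}, a graph with independent edges of probabilities at most $\Delta/N$, where $\Delta\ge c_0\log N$, satisfies $\|W-\E W\|\le C(c_0)\sqrt\Delta$ with probability at least $1-1/N$. The other two bounds follow by applying $W-\E W$ to the community indicators.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sbm}]
Work on the event of Lemma~\ref{lem:sbm}.

\emph{Failure.} Suppose that $X$ minimizes RatioCut-SDP. Here $n_1=n_2$ and $\theta_1=\theta_2$, so the right side of~\eqref{C1} is $t-2g_i$. Hence $t\ge2\max_ig_i$. For $i\in\Gamma_a$, apply~\eqref{C2} to $x=1_{\{i\}}-1_{\Gamma_a}/n$. This gives
\[
t\Big(1-\frac1n\Big)\le d_i-\frac{2g_i}n+\frac{e_{12}}{n^2}\le d_i+1 .
\]
By Lemma~\ref{lem:sbm}(a), the two bounds are incompatible for large $N$ if $x_-<2x_+$.

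\emph{Recovery.} Use $m_i=1$ for RatioCut and $m_i=d_i/\bar d$ for NCut. Rescaling all masses does not change the minimizers. Under the respective hypotheses, Lemma~\ref{lem:sbm} shows that the masses lie between two positive constants. It also gives
\[
\|m-1_N\|=O\big(\sqrt{N/\log N}\big),\qquad\|h-\bar g1_N\|=O\big(\sqrt{N\log N}\big),
\]
where $h_i=g_i/m_i$. Consequently $n_a=(1+o(1))n$ and $\theta_a=\bar g+o(\log N)$. Moreover, there are a constant $\epsilon>0$ and a number $t=O(\log N)$ with
\begin{equation}\label{window}
2\max_ih_i+\epsilon\log N\le t\le\min_i\frac{d_i}{m_i}-\epsilon\log N .
\end{equation}
For RatioCut this follows from (a). For NCut we have $d_i/m_i=\bar d$, while $2h_i/\bar d=2g_i/d_i$ is bounded away from $1$ from below by (a) and (b).

Let $r_i$ be the right side of~\eqref{C1}. Then $r_i=t-2h_i+o(\log N)\ge\frac\epsilon2\log N$. The sum $\sum_{i\in\Gamma_a}m_ir_i$ has the same value for $a=1,2$, namely
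\[
\Sigma=\tfrac12n_2(t-\theta_1)+\tfrac12n_1(t-\theta_2)-e_{12},
\]
and it is of order $N\log N$. We use the rank-one choice of~\cite{IMPV}, namely $B_{ij}=r_ir_j/\Sigma$ for $i$ and $j$ in different communities. It is nonnegative and satisfies~\eqref{C1}.

Let $x$ be centered with $\|x\|_m=1$. On each community, $r_i$ is an affine function of $h_i$ with bounded slope. Hence $\sum_{i\in\Gamma_a}m_ir_ix_i=O(\sqrt{N\log N})$, and so $x^\top MBMx=O(1)$. Also
\[
\sum_{i\in\Gamma_a}x_i=\sum_{i\in\Gamma_a}(1-m_i)x_i=O\big(\sqrt{N/\log N}\big).
\]
Thus $x^\top(\E W)x=O(1)$, and $x^\top Wx=O(\sqrt{\log N})$ by (c). Finally,~\eqref{window} gives $x^\top Dx\ge t+\epsilon\log N$. Therefore
\[
x^\top Lx-t-x^\top MBMx\ge\epsilon\log N-O(\sqrt{\log N})>0 ,
\]
and Lemma~\ref{lem:dual} shows that $X$ is the unique minimizer.
\end{proof}

\end{document}
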